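\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\xs}{x^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nr}{N^0_{\rm r}}
\newcommand{\Nd}{N^0_{\rm d}}
\newcommand{\Ns}{N^1_{\rm r}}

\title{Sharp Convex Minimization from Function Values:\\
Superlinear Convergence and the Price of Determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conceptual conjugate epi-projection algorithm finds a sharp minimum of a convex function in
finitely many steps. This paper studies what the same task costs when the conjugate epigraph is
known only through its support function, that is, through values of the objective.
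Let $n$ be the dimension and $e^{-L}$ the accuracy. We give a randomized algorithm which uses
$(2+o(1))(n+1)L/\ln L$ values. Subgradients cannot save more than a factor $2+o(1)$, and the bound
$O(nL/\ln L)$ holds as soon as $L$ exceeds a polynomial in the dimension and the condition number.
So the usual factor $n$ for working without derivatives disappears.
It returns for deterministic algorithms: their complexity is asymptotically of order
$n^2L/\ln L$, and the lower bound of this order already holds for polynomial $L$.
\end{abstract}

\section*{Introduction}

Our subject is the problem
\begin{equation}\label{cop}
\min_{x\in E} f(x)=f(\xs)=f_\star,
\end{equation}
where $E$ is an $n$-dimensional Euclidean space and $f$ is convex, $\kappa$-Lipschitz and has a
sharp minimum. We choose the units so that
\begin{equation}\label{sharp}
\|\xs\|\le1,\qquad f(x)\ge f_\star+\|x-\xs\|\quad\text{for all }x\in E .
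\end{equation}
The required accuracy in the objective is $\eps=e^{-L}$.

Sharp minima occur in exact penalties, Lagrangian relaxation and robust estimation, and they
speed up many algorithms. Subgradient methods converge linearly \cite{Polyak}, and matching lower
bounds are known when the dimension exceeds the number of steps \cite{Wang}. Charisopoulos and
Davis \cite{CD} obtain superlinear convergence from subgradients and the value $f_\star$, at a rate
governed by a modulus of semismoothness. Gebken and Ulbrich \cite{GU} obtain superlinear rates for
max-type functions from higher-order models. With exactly solved subproblems, termination is
finite for the proximal point method \cite{Ferris} and for Nurminski's conjugate epi-projection
algorithm \cite{Nur}. The latter projects onto the epigraph of the conjugate function $f^\star$.
Nurminski points out that these projections can be approximated by means of support functions of
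the epigraph, and leaves the resulting complexity open.

The support function of $\epi f^\star$ at $(-1,x)$ is the value $f(x)$, and a subgradient adds the
point of contact. We therefore ask how many values of $f$ are needed to solve (\ref{cop}), and how
much the subgradients help. For general convex functions the answer is a factor of about $n$.
With subgradients the complexity at high accuracy has order $nL$, with or without randomization
\cite{NY,BGP}. With values only, Protasov's method \cite{Prot} uses $O(n^2\ln(n+1)L)$ calls, and
the randomized method of \cite{LSV} is also quadratic in $n$. Kerger \cite{Kerger} proved a
deterministic lower bound of order $n^2/\ln n$ at accuracy of order $n^{-1/2}$; further
lower bounds for gradient-free methods are in \cite{Dorn}.

For sharp functions the picture is different. Below $c,C$ denote positive absolute constants.
\begin{itemize}
\item If $\kappa\ge3\sqrt n$ and $L\ge(n\kappa)^C$, the randomized complexity has order
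$nL/\ln L$, \emph{with or without subgradients} (Theorems \ref{thm-rand} and \ref{thm-sub}).
\item If moreover $L\le e^{cn}$, every deterministic algorithm needs $cn^2L/\ln L$ values
(Theorem \ref{thm-det}). So randomization saves a factor of order at least $n$.
\item For fixed $n\ge1$, $\kappa>1$ and $L\to\infty$, the lower and upper limits of the complexity
divided by $L/\ln L$ lie in the following intervals (Theorems \ref{thm-rand}, \ref{thm-grid},
\ref{thm-asym} and \ref{thm-sub}).
\end{itemize}
\begin{center}
\begin{tabular}{ll}
randomized, values or values and subgradients & $[\,n+1,\ 2(n+1)\,]$\\
deterministic, values & $[\,n^2/16,\ 4(n+1)^2\,]$
\end{tabular}
\end{center}
In particular, values alone give superlinear convergence, uniformly over all functions satisfying
(\ref{sharp}) and without knowledge of $f_\star$.

The main results are Theorems \ref{thm-rand} and \ref{thm-det}. Both rest on the fact behind
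finite termination in \cite{Nur}: at a sharp minimum, $\epi f^\star$ has a flat face of full
dimension. The rescalings of $f$ about $\xs$ decrease to the support function of
$\partial f(\xs)$, so in a random direction they change very slowly. A finite-difference gradient
can therefore be reused over many scales. Against a deterministic algorithm an adversary can
change $f$ in just the directions examined, while removing almost none of that face.

\section{Notations and Preliminaries}

As in \cite{Nur}, the inner product is written $xy$, the unit ball is $B$, and
$(Z)_x=\sup_{z\in Z}zx$ is the support function of $Z$. The \emph{width} of $Z$ is
$\min_{\|u\|=1}\{(Z)_u+(Z)_{-u}\}$. We fix an orthonormal basis $e_1,\dots,e_n$ and write $\mu$
for the standard Gaussian measure on $E$.

\begin{definition}
Let $\kappa>1$, and consider the $\kappa$-Lipschitz convex functions which satisfy (\ref{sharp}).
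The number $\Nd$ is the least $N$ such that a deterministic algorithm, asking for at most $N$
exact values, finds $x$ with $f(x)\le f_\star+e^{-L}$ for every such $f$. The number $\Nr$ is
defined in the same way for randomized algorithms which succeed with probability at least $1/2$.
The number $\Ns$ is its analogue when each call also returns a subgradient chosen by the oracle.
\end{definition}
Algorithms are measurable and know $n$, $\kappa$ and $L$. Only oracle calls are counted.
Clearly $\Ns\le\Nr\le\Nd$. We use three known results.
\begin{itemize}
\item[(F1)] A $\kappa$-Lipschitz convex function can be minimized over a ball of radius $r$ to
accuracy $\nu r$, $0<\nu<1$, deterministically, from a number of values polynomial in $n$ and
$\ln(2\kappa/\nu)$ \cite{GLS,NY}.
\item[(F2)] Let $V$ be convex and $\kappa$-Lipschitz, with $V(0)=0$ and $V(y)\ge\|y\|-1$.
A point whose law is within total variation distance $\nu$ of the density proportional to
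$e^{-V}$ can be generated from a number of values polynomial in $n$, $\kappa$ and $1/\nu$ \cite{LV}.
\item[(F3)] For every closed set $A$ and $u>0$,
$\mu(A)\,\mu\{\xi:\dist(\xi,A)\ge u\}\le e^{-u^2/4}$ \cite{Maurey}.
\end{itemize}

For $s>0$ put
\[
\phi_s(y)=\frac{f(\xs+sy)-f_\star}{s},\qquad \Phi(s)=\ln\int_E e^{-\phi_s(y)}\,dy .
\]
The function $\phi_s$ is convex and $\kappa$-Lipschitz in $y$, nondecreasing in $s$, and satisfies
$\|y\|\le\phi_s(y)\le\kappa\|y\|$. Hence $\Phi$ is nonincreasing, with total variation at most
$n\ln\kappa$.

\begin{definition}\label{def-diff}
Fix $0<t'\le t$ and $\eta>0$, and let $h=\eta\sqrt n$. The \emph{difference gradient} $g(y)$,
the \emph{defect} $\zeta(y)$ and the \emph{drift} $d(y)$ are given by
\begin{gather*}
g(y)e_l=\frac{\phi_t(y+he_l)-\phi_t(y-he_l)}{2h},\qquad d(y)=\phi_t(y)-\phi_{t'}(y),\\
\zeta(y)=\max_l\tfrac12\{\phi_t(y+he_l)+\phi_t(y-he_l)-2\phi_t(y)\}.
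\end{gather*}
We attach the same quantities to the point $x=\xs+ty$.
\end{definition}
Given $x$, one computes $g$ and $\zeta$ from $2n+1$ values of $f$, without knowing $\xs$ or
$f_\star$.

\begin{lemma}\label{lem-model}
For $t'\le s\le t$ and $\|u\|\le\eta$,
\[
|\phi_s(y+u)-\phi_t(y)-g(y)u|\le\zeta(y)+2d(y).
\]
Every $g'\in\partial\phi_t(y)$ satisfies $\|g'-g(y)\|\le\zeta(y)/\eta$.
\end{lemma}
\begin{proof}
The inequality $\phi_t(y+u)\le\phi_t(y)+g(y)u+\zeta(y)$ holds at $u=\pm he_l$. By convexity it
holds on the convex hull of these points, which contains $\eta B$. This gives the last claim and,
since $\phi_s\le\phi_t$, the upper estimate. The lower estimate follows from
$\phi_s(y+u)\ge2\phi_s(y)-\phi_s(y-u)$ and $\phi_s(y)\ge\phi_t(y)-d(y)$.
\end{proof}

\begin{lemma}\label{lem-gibbs}
Let $\kappa h\le1$ and let $y$ have density $e^{-\phi_t-\Phi(t)}$. Then
\[
\Ex\,d(y)\le\Phi(t')-\Phi(t),\qquad \Ex\,\zeta(y)\le n^2\kappa^2\eta^2,\qquad \Ex\|y\|^2\le2n^2 .
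\]
With probability at least $1-8n^2\kappa^2/\sqrt M$, the gradients of $\phi_t$ at $M$ independent
copies of $y$ form a set of width at least $1/n$.
\end{lemma}
\begin{proof}
Write $\phi=\phi_t$. The first bound is Jensen's inequality applied to
$\Ex e^{d(y)}=e^{\Phi(t')-\Phi(t)}$. The variable $X=\phi(y\pm he_l)-\phi(y)$ satisfies
$\Ex e^{-X}=1$ and $|X|\le\kappa h\le1$. From $e^{-X}\le1-X+X^2$ we get $\Ex X\le\kappa^2h^2$.
Summing the nonnegative second differences over $l$ gives the second bound.

Integration by parts gives $\Ex[v\nabla\phi]=\Ex\operatorname{div}v$ for each of the vector fields
$v$ used next. Convexity gives $\phi(y)\le y\nabla\phi(y)$. With $v=y$ we obtain
$\Ex\phi\le\Ex[y\nabla\phi]=n$, and with $v=\phi(y)y$,
\[
\Ex\|y\|^2\le\Ex[\phi\cdot(y\nabla\phi)]=n\Ex\phi+n\le2n^2 .
\]
For a unit vector $u$, the fields $v=u$ and $v=(uy)u$ give $\Ex\nabla\phi=0$ and
$\Ex[(uy)(u\nabla\phi)]=1$. So the variance of $u\nabla\phi$ is at least $1/(2n^2)$.

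Since $\|\nabla\phi\|\le\kappa$, the empirical covariance matrix of $M$ gradients has expected
Frobenius error at most $2\kappa^2/\sqrt M$. By Markov's inequality, with the stated probability
the empirical variance is at least $1/(4n^2)$ in every direction. Numbers in an interval of
length $w$ have variance at most $w^2/4$, which finishes the proof.
\end{proof}

The next lemma serves the deterministic lower bound. Its estimate for a section through the
barycenter is due to Spingarn \cite{Spin} and to Milman and Pajor \cite{MP}.

\begin{lemma}\label{lem-slice}
Let $D$ be a closed convex set with $\mu(D)=e^{-\ell}$, $\ell>0$, and with $\mu$-barycenter $b$.
Let $V$ be a subspace and $\Pi$ the orthogonal projector onto $V^\perp$. With probability at least
$1-e^{-\ell}$ over $\xi\sim\mu$, there is $g\in D$ with
\[
g-b\in V^\perp,\qquad\|g-\Pi\xi\|\le5\sqrt\ell .
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $e^{\|b\|^2/2}\ge\int_De^{gb}d\mu(g)\ge\mu(D)e^{\|b\|^2}$. Hence
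$\|b\|\le\sqrt{2\ell}$.

For $v\in V$ let $\psi(v)$ be the Gaussian measure in $V^\perp$ of
$D_v=\{u\in V^\perp:v+u\in D\}$. By Pr\'ekopa's theorem $\psi$ is log-concave. The probability
measure $\nu$ on $V$ with Gaussian density $e^{\ell}\psi$ has mean $\bar v=b-\Pi b$. The concavity
of $\ln\psi$ and then the convexity of $x\ln x$ give
$\ln\psi(\bar v)\ge\int\ln\psi\,d\nu\ge-\ell$.

By (F3), with probability at least $1-e^{-\ell}$ the point $u\in D_{\bar v}$ nearest to $\Pi\xi$
lies within $\sqrt{8\ell}$ of it. Take $g=\bar v+u$.
\end{proof}

\section{Rescaled Secant Algorithm}

The algorithm works in blocks. A block first measures $n+1$ affine models of $f$. It then shrinks
the same configuration of points repeatedly, paying $n+1$ values for each contraction.
The parameters are $\eta\in(0,1/4]$, $\tau\ge\kappa\eta^2$ and an integer $R\ge1$. We require
\[
\gamma:=40n^2\tau/\eta\le1/2 .
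\]

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1.} One block of the rescaled secant algorithm.

\smallskip
\textbf{Data:} $z$ and $r$ with $\|z-\xs\|\le r$. Put $t=r/\eta$, $t'=\gamma^Rt$, $r'=\gamma^Rr$.

\textbf{Result:} $z'$ with $\|z'-\xs\|\le r'$.

\smallskip
\textbf{Calibrate.} Apply (F1) on $z+rB$ to find $z_0$ with $f(z_0)\le f_\star+\eta^2t$.
Choose a finite set of \emph{candidates} and compute their difference gradients. Select
candidates $x_0,\dots,x_n$ whose difference gradients $g_0,\dots,g_n$ span a simplex of largest
volume. If this volume is zero, go to Repair.

\smallskip
\textbf{Contract.} For $k=0,\dots,R-1$ solve for $(\omega,z_{k+1})\in\R\times E$ the $n+1$
linear equations
\[
f\bigl(z_k+\gamma^k(x_i-z_0)\bigr)=\omega+\gamma^k\bigl(f(x_i)-f(z_0)\bigr)+g_i(z_k-z_{k+1}).
\]

\textbf{Verify.} Apply (F1) to find a point $z'$ which minimizes $f$ over $z_R+4r'B$ to accuracy
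$r'$. If $\|z'-z_R\|\le2r'$, return $z'$.

\smallskip
\textbf{Repair.} Starting from $z+rB$, apply (F1) $R$ times with $\nu=\gamma$, each time
recentering the ball and multiplying its radius by $\gamma$. Return the last center.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem-block}
Algorithm 1 always returns a point within $r'$ of $\xs$. It does not call Repair if the
difference gradients of the candidates have width at least $1/(2n)$, and $\zeta\le\tau$ and
$d\le\tau$ at every candidate.
\end{lemma}
\begin{proof}
Repair is correct by (\ref{sharp}). Suppose that Verify returns $z'$ with $\|z'-\xs\|>r'$. Move
from $z'$ towards $\xs$ by the distance $\min\{2r',\|z'-\xs\|\}$. This stays in $z_R+4r'B$, and by
convexity and (\ref{sharp}) it decreases $f$ by more than $r'$. That contradicts the choice of $z'$.

Now assume the stated conditions. By Cramer's rule, every candidate's difference gradient has
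barycentric coordinates in $[-1,1]$ with respect to $g_0,\dots,g_n$. So the selected simplex has
width at least $1/(2n(n+1))\ge1/(4n^2)$.

We show by induction that $\|z_k-\xs\|\le\eta s$, where $s=\gamma^kt$. For $k=0$ we even have
$\|z_0-\xs\|\le\eta^2t$. Put $y_i=(x_i-\xs)/t$ and $u=(z_k-\xs)/s$. The $i$-th query of step $k$
is within $\eta^2s$ of $\xs+s(y_i+u)$, and $(f(x_i)-f(z_0))/t$ is within $\eta^2$ of $\phi_t(y_i)$.
By Lemma \ref{lem-model}, the value of this query is
\[
f_\star+\gamma^k\bigl(f(x_i)-f(z_0)\bigr)+g_i(z_k-\xs)+s\rho_i,\qquad
|\rho_i|\le3\tau+2\kappa\eta^2\le5\tau .
\]
Comparison with the equations of Contract gives $g_i(z_{k+1}-\xs)=\omega-f_\star-s\rho_i$.
These $n+1$ numbers lie in an interval of length $10\tau s$. Therefore
$\|z_{k+1}-\xs\|\le40n^2\tau s=\eta\gamma s$.

Thus $\|z_R-\xs\|\le r'$. The point found by Verify is then within $r'$ of $\xs$, and it is accepted.
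\end{proof}

Starting from $z=0$ and $r=1$, the accuracy $e^{-L}$ is reached after
\begin{equation}\label{blocks}
J=\left\lceil\frac{L+\ln\kappa}{R\ln(1/\gamma)}\right\rceil
\end{equation}
blocks. The scale $t'$ of each block is the scale $t$ of the next, and these scales do not depend
on the answers. So the drifts of successive blocks telescope.

\begin{theorem}\label{thm-rand}
There is an absolute constant $C$ such that
\[
\Nr\le\frac{2(n+1)L}{\ln L-C\ln(2n\kappa\ln L)}
\]
whenever $L\ge3$ and the denominator is positive.
\end{theorem}
\begin{proof}
Take $\eta=L^{-1/2}$ and $P=\lceil(2n\kappa\ln L)^a\rceil$. Every use of (F1) has $\nu\ge\eta$.
We can therefore choose the absolute constant $a$ so that each use costs at most $P$ values and
$P\ge40n^2\kappa^2\ln L$.

The candidates are $M=P^6$ independent samples from the density proportional to $e^{-f/t}$, each
with total variation error at most $P^{-8}$. They are generated by (F2), applied to
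$V(y)=(f(z_0+ty)-f(z_0))/t$. Calibrate and Verify then cost at most $P^b$ values together, where
$b$ is an absolute integer constant. Put
\[
R=P^{b+1},\qquad\tau=P^{b+11}/L .
\]
If $C$ is large, the hypothesis gives $L\ge P^{2b+26}$. Hence $\kappa h\le1$ and
\[
L^{-1/2}\le\gamma\le P^{b+12}L^{-1/2}\le1/2 .
\]

If $\zeta\le\tau$, the difference gradient is within $\tau/\eta\le1/(4n)$ of the gradient.
By Lemmas \ref{lem-gibbs} and \ref{lem-block} and Markov's inequality, a block calls Repair with
probability at most
\[
\frac{M}{P^{8}}+\frac{8n^2\kappa^2}{P^3}+\frac M\tau\Bigl(\frac{n^2\kappa^2}{L}+\Phi(t')-\Phi(t)\Bigr)
\le\frac3{P^2}+\frac{L\,(\Phi(t')-\Phi(t))}{P^{b+5}} .
\]
The increments of $\Phi$ sum to at most $n\ln\kappa\le P$, and one Repair costs at most $RP$ values.
Since $JR\ge L/P$, the expected cost of all repairs is at most $3JR/P+L/P^2\le4JR/P$.
With probability at least $1/2$, the whole run therefore uses at most $JR(n+1+9/P)$ values.
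We stop the algorithm if it exceeds this budget.

By (\ref{blocks}) and $R\ln L+\ln\kappa\le L/P$, the budget is at most
\[
\frac{(1+O(1/P))\,(n+1)L}{\frac12\ln L-(b+12)\ln P}.
\]
As $P\ge\ln L$, the first factor is absorbed by increasing $C$.
\end{proof}

A deterministic version has to control the drift at every point of a ball. This costs a factor of
order $n$.

\begin{theorem}\label{thm-grid}
For fixed $n$ and $\kappa$, $\ \Nd\le(4(n+1)^2+o(1))L/\ln L$ as $L\to\infty$.
\end{theorem}
\begin{proof}
Constants here depend on $n$ and $\kappa$. Take $\eta=L^{-1/(4n+4)}$. By Lemma \ref{lem-gibbs}
and Markov's inequality there is a constant $K$ with the following property. For every $t$, the
ball $KB$ contains finitely many points $y$ with $\zeta(y)\le K\eta^2$ whose gradients have width
at least $1/n$.

Take an $\eta^2t$-net of $z_0+(K+1)tB$ with $O(\eta^{-2n})$ points. The candidates are those of its
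points where $\zeta\le\tau:=(K+2\kappa)\eta^2$. Moving $y$ by $\eta^2$ changes $\zeta(y)$ by at most
$2\kappa\eta^2$ and $g(y)$ by at most $\kappa\eta$. So for large $L$ the difference gradients of
the candidates have width at least $1/n-2(K+\kappa)\eta\ge1/(2n)$.

Repair can thus occur only if $d(y)>\tau$ for some $y\in(K+2)B$. The drift is nonnegative and
$2\kappa$-Lipschitz, so in that case its integral over $(K+3)B$ is at least a constant times
$\eta^{2n+2}$. The drifts of all blocks sum to at most $\kappa\|y\|$. Hence there are
$O(\eta^{-2n-2})$ repairs.

Let $R=\lceil\eta^{-2n-1}\rceil$. Calibrate and Verify cost $o(R)$ values per block, and all
repairs together cost $\eta^{-4n-3}(\ln L)^{O(1)}=o(L/\ln L)$. Finally
$\ln(1/\gamma)\sim(\ln L)/(4n+4)$, and (\ref{blocks}) gives the claim.
\end{proof}

\section{Lower Bounds}

In this section the output of an algorithm is treated as one more query, and dummy queries are
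added when necessary. We use resisting oracles in the sense of \cite{NY}. The adversary keeps a
convex set $G$ of slopes which remain available at finer scales. It may be viewed as an estimate
of the flat face of $\epi f^\star$. Each answer removes a small cap from $G$. The final function
can be made sharp because $G$ still contains $B$ at the end.

\begin{theorem}\label{thm-det}
There is an absolute constant $c>0$ such that, if $n\ge2$, $\kappa\ge3\sqrt n$, $L\ge1$ and
$\ln(nL)\le n/60000$, then
\[
\Nd\ge c\,\frac{n^2L}{\ln(nL)} .
\]
\end{theorem}
\begin{proof}
The assumptions force $n>40000$. Put
\[
\ell=3\ln(nL),\quad q=\Bigl\lfloor\frac n2\Bigr\rfloor,\quad
T=\Bigl\lfloor\frac{n}{20000\,\ell}\Bigr\rfloor\ge1,\quad S=\lceil L\rceil,\quad H=\frac n{24}.
\]
We resist $N=qTS$ queries. This proves the theorem, and we note that $N\le n^2L$, so
$Ne^{-\ell}\le1/n$. Divide the queries into stages $i=0,\dots,S-1$, each consisting of rounds
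$j=1,\dots,T$ of $q$ queries. Take independent vectors $\xi_{ij}\sim\mu$ and put
\[
r_i=\frac{2^{-i}}{4\sqrt{nT}},\quad a_i=2Hr_i,\quad m_{ij}=\sum_{j'\le j}\xi_{ij'},\quad
z_0=0,\quad z_{i+1}=z_i-r_im_{iT}.
\]

\emph{The answers.} Initially $G=E$, and the adversary has an empty list of affine functions,
called pieces. Both $G$ and the list stay fixed during a round. For a query $x$ of round $(i,j)$,
let $y=x-z_i$ and choose $\theta$ so that the cap
\[
D_x=\{g\in G:gy\ge\theta\}
\]
has measure $\mu(D_x)=e^{-\ell}$. If $y=0$, take the cap in the direction $e_1$. Let $b_x$ be the
$\mu$-barycenter of $D_x$. The answer is the maximum of $a_i+b_x(x-z_i)$ and the values at $x$ of
the listed pieces.

Among subsets of $G$ of measure $e^{-\ell}$, the cap $D_x$ maximizes the integral of $gy$.
So any two queries $x,x'$ of the same round satisfy
\begin{equation}\label{bathtub}
b_{x'}(x-z_i)\le b_x(x-z_i).
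\end{equation}

\emph{The end of a round.} Let $V$ be the span of the $q$ vectors $x-z_i$, and let $\Pi$ project
onto $V^\perp$. Nothing so far depends on $\xi_{ij}$. For each query $x$ of the round, use
Lemma \ref{lem-slice} to choose $g_x\in D_x$ with
\begin{equation}\label{ev1}
g_x-b_x\in V^\perp,\qquad\|g_x-\Pi\xi_{ij}\|\le5\sqrt\ell ,
\end{equation}
and list the piece $a_i+g_x(\,\cdot\,-z_i)$. Then add to the definition of $G$ the constraints
\begin{equation}\label{cuts}
|g\,m_{ij}|\le H,\qquad g(x-z_i)\le b_x(x-z_i)\quad\text{for all queries $x$ of the round}.
\end{equation}

\emph{The choice of the random vectors.} Abort the construction if (\ref{ev1}) cannot be met, or
if one of the inequalities
\begin{equation}\label{ev2}
\|\xi_{ij}\|\le2\sqrt n,\qquad\|m_{ij}\|\le2\sqrt{nT},\qquad\|\Pi\xi_{ij}\|^2\ge n/3
\end{equation}
fails. Since $\dim V^\perp\ge n/2$, standard $\chi^2$ estimates show that each of these
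inequalities fails with probability at most $e^{-n/72}\le e^{-\ell}$.

As long as we do not abort, a slab in (\ref{cuts}) removes measure at most
$2e^{-H^2/(8nT)}\le2e^{-\ell}$, and each other constraint removes a subset of $D_x$. Thus
$\mu(G)\ge1-3Ne^{-\ell}>0.9$, and the required caps exist. Moreover
\begin{equation}\label{ball}
B\subset G,
\end{equation}
because a half-space which misses a point of $B$ has measure below $0.85$.
From (\ref{ev1}), (\ref{ev2}) and $\ell\le n/20000$ we also get
\begin{equation}\label{corr}
\|g_x\|\le3\sqrt n,\qquad g_x\xi_{ij}\ge n/3-10\sqrt{n\ell}\ge n/4 .
\end{equation}

Write $z_i-z_S=r_im_{ij}+w_{ij}$. The vector $w_{ij}$ depends only on the Gaussian vectors of later
rounds. It is centered Gaussian, with covariance at most $2Tr_i^2$ times the identity, and it is
independent of $g_x$. So for each query the inequality
\begin{equation}\label{ev3}
g_xw_{ij}\ge-6r_i\sqrt{nT\ell}\ge-r_in/8
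\end{equation}
fails with probability at most $e^{-\ell}$. Altogether there are at most $5N$ bad events, and
$5Ne^{-\ell}<1$. Fix an outcome in which none occurs.

\emph{The function.} Let $f$ be the maximum of all pieces and of $a_S+\|\cdot-z_S\|$. It is convex
and $\kappa$-Lipschitz. A slope $g_x$ from round $(i,j)$ satisfies the earlier constraints, so
$|g_xm_{i,j-1}|\le H$, where $m_{i0}=0$. By (\ref{corr}) and (\ref{ev3}), the value of its piece at
$z_S$ is
\[
a_i-r_ig_xm_{i,j-1}-r_ig_x\xi_{ij}-g_xw_{ij}\le r_i\,(2H+H-n/4+n/8)=0 .
\]
Also $\|z_S\|\le2\sqrt{nT}\sum_ir_i\le1$. Hence $f$ satisfies (\ref{sharp}) with $\xs=z_S$ and
$f_\star=a_S$.

\emph{Consistency.} Let $x$ be a query of round $(i,j)$. Pieces from earlier rounds were included
in its answer. By (\ref{bathtub}) and (\ref{ev1}), the maximum at $x$ of the pieces from its own
round is exactly $a_i+b_x(x-z_i)$. Every later piece has the form
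$a_{i'}+g(\,\cdot\,-z_{i'})$, where $i'\ge i$ and $g$ satisfies all constraints imposed before its
round. By (\ref{ball}), the function $a_S+\|\cdot-z_S\|$ is a maximum of affine functions of this
form with $i'=S$. For all of them, (\ref{cuts}) and $a_p-a_{p+1}=Hr_p$ give
\[
a_{i'}+g(x-z_{i'})=a_{i'}+g(x-z_i)+\sum_{p=i}^{i'-1}r_p\,g\,m_{pT}\le a_i+b_x(x-z_i).
\]
So the answer given at $x$ equals $f(x)$.

Finally, $b_x(x-z_i)\ge0$ by (\ref{cuts}) and (\ref{ball}), and $Hr_0=\sqrt{n/T}/96>1$.
Every query therefore satisfies
\[
f(x)-f_\star\ge a_{S-1}-a_S=2^{1-S}Hr_0>e^{-L}. \qedhere
\]
\end{proof}

After division of $f$ by $3\sqrt n$, Theorem \ref{thm-det} is also a lower bound for all
$1$-Lipschitz convex functions. At $L=1$ it has the order obtained in \cite{Kerger}. For larger
$L$ it shows that the factors $n^2$ and $L$ in Protasov's bound are needed simultaneously, up to
logarithms of $n$ and $L$.

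In fixed dimension Gaussian concentration is not available. We replace it by a volume estimate
for the approximate subdifferential, together with a procedure which rounds the answers while
preserving convexity.

\begin{lemma}\label{lem-round}
Let $q\ge1$ be an integer with $p=n/2+1-q>0$. Let $G$ be closed and convex with
$B\subset G\subset\kappa B$, and let $0<\gamma\le1/2$. For every deterministic strategy which asks
for $q$ values there are $w\in B$, a convex $\kappa$-Lipschitz function $F$ and a closed convex set
$G'\subset G$ such that $\vol(G\setminus G')\le K\gamma^p$, where $K$ depends only on $n$ and
$\kappa$, and
\[
F(y)\le(G)_{y-w}-2\kappa\gamma\ \text{ for all }y,\qquad F(y_k)\ge(G')_{y_k-w}+2\kappa\gamma
\]
at the queries $y_1,\dots,y_q$ which the strategy makes on $F$.
\end{lemma}
\begin{proof}
Write $\sigma(y)=(G)_y$. We first construct $F$ for every $w\in B$, in such a way that few
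different sequences of answers occur.

Let $A(y)$ be the set of affine functions $\lambda$ with slope in $G$, $\lambda(0)\le\kappa$ and
$\lambda(y)\ge\sigma(y)-\kappa$. It is a convex body in a space of dimension $n+1$. By John's
theorem there is a Euclidean structure on that space, independent of $w$, in which $A(y)$
contains a unit ball and has diameter at most $2(n+1)$.

For the query $y_k$, choose $g\in\partial\sigma(y_k-w)$. The function $g(\,\cdot\,-w)$ belongs to
$A(y_k)$, so
\[
A_k=(1-\gamma)\,g(\,\cdot\,-w)+\gamma A(y_k)\subset A(y_k).
\]
Every $\lambda\in A_k$ satisfies
\begin{equation}\label{sandwich}
\lambda\le\sigma(\,\cdot\,-w)+2\kappa\gamma,\qquad\lambda(y_k)\ge\sigma(y_k-w)-2\kappa\gamma .
\end{equation}
Create a piece $\lambda_k-4k\kappa\gamma$, with $\lambda_k$ at the center of a ball of radius
$\gamma$ contained in $A_k$. Later adjustments will keep $\lambda_k$ in this ball. By
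(\ref{sandwich}), a new piece does not exceed any earlier answer.

To answer $y_k$, choose a piece $j\le k$ which is largest at $y_k$, and adjust it in the Euclidean
structure of $A(y_j)$. Let $I$ be the set of $l<k$ for which this piece equals the answer at $y_l$.
If evaluation at $y_k$ is a linear combination of the evaluations at $y_l$, $l\in I$, stop.
Otherwise let $e$ be its normalized component orthogonal to them, and move $\lambda_j$ in the
direction $e$. Stop when $e\lambda_j$ is an integer multiple of $\gamma/q^2$. If before that the
piece reaches another earlier answer, enlarge $I$ and repeat. The answer is the final value of the
piece at $y_k$.

These moves preserve all earlier answers and do not decrease the piece at $y_k$. There are at
most $q^2$ moves in total, each of length at most $\gamma/q^2$, so every $\lambda_j$ stays in its
ball. Let $F$ be the maximum of the final pieces. It reproduces all answers. With
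\[
\beta=(4q+4)\kappa\gamma,\qquad
G'=\{g\in G:g(y_k-w)\le\sigma(y_k-w)-\beta\ \text{for all }k\},
\]
both required inequalities follow from (\ref{sandwich}).

An answer is determined by the earlier answers, by $j$ and $I$, and by the multiple of
$\gamma/q^2$ if one was used. This multiple lies in an interval of length $2(n+1)$ determined by
the same data. So there are $O(1/\gamma)$ possible answers after each history. As $w$ ranges over
$B$, all queries belong to a set $Y$ of $O(\gamma^{1-q})$ points.

The part of $G$ removed by a query $y$ lies in the approximate subdifferential
\[
\partial_\beta\sigma(y-w)=\{g\in G:g(y-w)\ge\sigma(y-w)-\beta\}.
\]
If $g\in\partial_\beta\sigma(y-w)$ and $g'\in\partial_\beta\sigma(y-w')$, then
$(g-g')(w-w')\le2\beta$. When $g-w=g'-w'$, this says that $\|g-g'\|^2\le2\beta$. Minty's change of
variables $(w,g)\mapsto(g-w,g)$ therefore gives
\[
\int_B\vol\partial_\beta\sigma(y-w)\,dw\le\vol((\kappa+1)B)\,\vol(\sqrt{2\beta}\,B)=O(\gamma^{n/2}).
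\]
Sum over $y\in Y$, and choose $w$ at which the sum of the integrands is at most its average.
\end{proof}

\begin{theorem}\label{thm-asym}
For fixed $n$ and $\kappa>1$, $\ \Nd\ge(n^2/16-o(1))L/\ln L$ as $L\to\infty$.
\end{theorem}
\begin{proof}
Let $q$ be an integer nearest to $(n+2)/4$, so that $qp\ge n^2/16$. Let $v$ be the volume of
$\{g\in\kappa B:ge_1>1\}$. Define $\gamma$ by $LK\gamma^p=v/2$, and put
$S=\lfloor L/\ln(1/\gamma)\rfloor$ and $r_i=\gamma^i/2$. For large $L$ we have $\gamma\le1/2$ and
$S\le L$.

Start with $G_0=\kappa B$ and $z_0=0$. In stage $i=0,\dots,S-1$, answer $q$ queries by
$\max\{F_0,\dots,F_i\}$, where $F_i(x)=r_iF((x-z_i)/r_i)$. Here $F$, $w$ and $G'$ come from
Lemma \ref{lem-round}, applied to $G_i$ and to the strategy which the algorithm induces on $F$.
Put $G_{i+1}=G'$ and $z_{i+1}=z_i+r_iw$. The total loss of volume is below $v$, so by separation
every $G_i$ contains $B$.

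Let $\xs=z_S$. Then $\|\xs\|\le1$ and $\|\xs-z_{i+1}\|\le2\gamma r_i$. Consequently
$F_i(x)\le(G_i)_{x-\xs}$ everywhere, and $F_i(x)\ge(G_{i+1})_{x-\xs}$ at the queries of stage $i$.
So
\[
f=\max\{F_0,\dots,F_{S-1},\|\cdot-\xs\|\}
\]
satisfies (\ref{sharp}) with $f_\star=0$ and agrees with all answers. Each answer of stage $i$ is
at least $2\kappa\gamma r_i>\gamma^S\ge e^{-L}$. Hence $\Nd\ge qS\sim qpL/\ln L$.
\end{proof}

It remains to check that subgradients could not have improved much on Theorem \ref{thm-rand}.

\begin{theorem}\label{thm-sub}
For fixed $n$ and $\kappa>1$, $\ \Ns\ge(n+1-o(1))L/\ln L$ as $L\to\infty$. There are absolute
constants $c,C>0$ such that $\Ns\ge cnL/\ln L$ whenever $\kappa\ge3\sqrt n$ and $L\ge(2n)^C$.
\end{theorem}
\begin{proof}
Choose vectors $a_1,\dots,a_m$ and $\alpha\in(0,1]$ with $\max_ia_iy\ge\|y\|$ for all $y$ and
$(1+\alpha)\|a_i\|\le\kappa$. Necessarily $m\ge n+1$. For the second claim we may assume
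$\kappa=3\sqrt n$, and we take the $2n$ vectors $\pm\sqrt n\,e_l$ with $\alpha=1$. Put
\[
J=\lfloor L/\ln4\rfloor,\quad\delta=\alpha/J,\quad\beta_j=4^{-j}\delta,\quad
g_{ij}=(1+(J-j)\delta)a_i\quad(0\le j\le J).
\]
Let $(\xs,f_\star)$ be uniform in the unit ball of $E\times\R$. Independently, let $b_{ij}$ be
uniform in $[\beta_j,2\beta_j]$ for $j<J$, and let $b_{iJ}=0$. The function
\[
f(x)=\max_{i,j}\{f_\star+g_{ij}(x-\xs)-b_{ij}\}
\]
is $\kappa$-Lipschitz and satisfies (\ref{sharp}). We call $j$ the level of the piece $(i,j)$.
The oracle returns the first active piece in a fixed order. By averaging, it suffices to treat a
deterministic algorithm with $N$ calls which succeeds on this random function with probability at
least $1/2$.

Comparing neighboring levels gives two facts.
\begin{itemize}
\item[(a)] If piece $(i,j)$ is at least piece $(i,j+1)$ at $x$, then
$f(x)-f_\star\ge a_i(x-\xs)\ge4^{-j}/2$.
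\item[(b)] If piece $(i,j)$ with $j\ge1$ is active at $x$, then $a_i(x-\xs)\le8\cdot4^{-j}$, and so
$\|x-\xs\|\le f(x)-f_\star\le16\cdot4^{-j}$.
\end{itemize}
Let $k_j$ be the number of the first query answered at a level at least $j$. By (a), success
implies $k_J\le N+1$.

Fix $1\le q\le n$, put $p=n+1-q$, and let $\Delta\ge2$ be the least integer with
\[
4^\Delta\ge64\kappa\delta^{-1}(m\Delta)^{1+(q+1)/p}.
\]
Call $j\in\{1,\dots,J-\Delta\}$ \emph{fast} if $k_{j+\Delta}\le k_j+q<\infty$. We claim that each
$j$ is fast with probability at most $5/\Delta$.

Suppose that $j$ is fast. Let $I$ be the set of pieces of level above $j$ returned before time
$k_{j+\Delta}$. It has at most $q$ elements, all of level below $j+\Delta$. Simulate the algorithm
on the maximum of the pieces in $I$ and the pieces of level at most $j$. The simulation makes the
same queries through time $k_{j+\Delta}$. It also has the same $k_j$: this is clear if
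$k_j<k_{j+\Delta}$, and follows from (a) and (b) otherwise.

Thus one of at most $(q+1)(m\Delta)^q$ simulated queries $X$, indexed by $I$ and by the delay
after $k_j$, is within $\rho=16\cdot4^{-j-\Delta}$ of $\xs$. Each $X$ is a function of the
intercepts of the pieces used in its simulation.

Let $\theta=\beta_j/(m\Delta)$. Let $\mathcal G$ be the event that $(\xs,f_\star)$ and all
$b_{ij'}$ with $j'\le j$ are at distance at least $\theta$ from the boundaries of their ranges.
Its complement has probability at most $(n+1+8m/3)/(m\Delta)\le4/\Delta$.

Fix $I$ and $X$. The vectors $w$ for which all slopes in $I$ have a common inner product $\omega$
with $w$ form a subspace of dimension at least $p$. If $I$ is empty, take $\omega=0$. For such a
$w$ with $\|w\|\le\theta/(2\kappa)$, translate
\[
(\xs,f_\star)\mapsto(\xs+w,f_\star+\omega),\qquad
b_{ij'}\mapsto b_{ij'}+\omega-g_{ij'}w\quad(j'\le j).
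\]
This preserves Lebesgue measure, keeps $\mathcal G$ inside the sample space, and leaves $X$
unchanged. There are at least $(\theta/(4\kappa\rho))^p\ge(m\Delta)^{q+1}$ such vectors at mutual
distances above $2\rho$. The corresponding translates of $\mathcal G\cap\{\|X-\xs\|\le\rho\}$ are
disjoint, so this event has probability at most $(m\Delta)^{-q-1}$. Summing over $X$ and using
$q+1\le m$ proves the claim.

By Markov's inequality, some successful run has at most $15J/\Delta$ fast levels. Since
$\sum_j(k_{j+\Delta}-k_j)\le\Delta N$ in that run,
\[
N\ge(q+1)\,\frac{J-\Delta-15J/\Delta}{\Delta}.
\]
For the first claim take $q=n$; then $\Delta\ln4=\ln L+O(\ln\ln L)$. For the second take
$q=\lceil n/2\rceil$; then $(q+1)/p\le2$, and $\Delta$ lies between absolute multiples of $\ln L$.
\end{proof}

\section*{Conclusion}

At a sharp minimum the conceptual epi-projection algorithm terminates finitely. A black-box
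algorithm cannot keep this property, but it can keep superlinear convergence, with a number of
calls of order $L/\ln L$. Values of the support function of the conjugate epigraph are enough for
this. For randomized algorithms, subgradients are asymptotically worth at most a factor of two,
whatever the dimension. For algorithms which use only values, randomization is asymptotically
worth a factor of order $n$, and it saves at least that much already at polynomial precision.

Some questions remain. We have not located the randomized constant between $n+1$ and $2(n+1)$.
The deterministic upper bound of order $n^2L/\ln L$ is only asymptotic, and for polynomial $L$ a
gap of order $\ln^2n$ separates Theorem \ref{thm-det} from Protasov's bound. The threshold in
Theorem \ref{thm-rand} is a polynomial of high degree, and values are assumed exact. A practical
version of Algorithm 1 would need a much cheaper calibration step.

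\end{document}
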